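# Dynamic Time-to-Collision Through Grazing: Safe ReLU Approximation and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic time-to-collision (TTC) can jump at grazing contacts, and its known explicit ReLU approximation is confined to compact sets where contact is transversal. We determine, up to logarithmic factors, the worst-case cost of removing this restriction. The state has dimension $d\ge2$ and the prediction field is measurable in time. The field and a nondegenerate collision margin have $k\ge1$ bounded state derivatives. On a full box of initial data, we construct a network that nowhere exceeds the TTC and is within $\lambda$ of it outside a set of volume $\eta$. Its size is, up to logarithms,
$$\max\bigl\{\delta^{-1},\ \min\{\delta^{-d/k},\ \lambda^{-1}\delta^{-(d-1)/k}\}\bigr\},\qquad \delta=\lambda\eta .$$
A matching lower bound holds for networks of polylogarithmic depth with arbitrary real weights, and for all binary encodings, even if overestimates are allowed. The optimal $L^p$ exponents follow for $1\le p<\infty$. For the optimal velocity model with fixed gain and bounded measurable leader acceleration, the optimal size in the same sense is $\eta^{-1}+\lambda^{-1}\eta^{-1/2}$.

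## I. Introduction

Dynamic TTC is the time $V(s,y)$ until a predicted trajectory, started at time $s$ from $y\in\mathbb R^d$, reaches a collision set [1], [2]. A controller queries this map repeatedly, so one would like to store it in a small network. The two signs of error have different consequences. An overestimate can hide a collision, whereas an underestimate raises a false alarm.

Nick Zinat Matin [1, Thm. 8] approximates $V$ within $\varepsilon$ by a ReLU network of size $O(\varepsilon^{-(d+1)}\log(1/\varepsilon))$. The theorem applies on compact sets separated from grazing, from the collision set and from the horizon. The restriction is visible in the experiments of [1]. With horizon $1$, the trained networks have maximum errors near $0.01$ on a transversal subset and near $0.9$ on the full sample. No continuous function is uniformly accurate across a jump, so a global theorem must allow an exceptional set.

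This paper asks how small that set can be for a given network size. We work with $d\ge2$ and with data that are measurable in time and $W^{k,\infty}$ in the state. The margin is nondegenerate, but no transversality is assumed. Optimality always refers to the worst case, ignores logarithmic factors, and is among networks of polylogarithmic depth or binary encodings. The results are:

- A network with $0\le W\le V$ at every point of the box, whose false alarms $\{V-W>\lambda\}$ have volume at most $\eta$ (Theorem 7). The case $k=1$ covers every model of [1] with $\nabla g\ne0$ on the collision surface.
- A matching lower bound for all small $\lambda$ and $\eta$ (Theorem 9).
- The optimal size $\varepsilon^{-\gamma}$ for $L^p$ error $\varepsilon$, where $\gamma=p\max\{1,\frac{d-1}k,\frac d{k+p-1}\}$ (Theorem 10). A fixed basis, the form used in [1], needs order $\varepsilon^{-2(d+1)}$ terms in $L^2$ for every $k$ (Proposition 11). For $d=3$, the exponent $8$ thus falls to $4$ if $k=1$ and to $2$ if $k\ge2$.
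- Matching bounds for the optimal velocity model (OVM), with the gain and sampling box of [1] (Theorem 13).

The closest general result is that of Petersen and Voigtlaender [3]. Piecewise $C^\alpha$ functions of $m$ variables, with $C^\alpha$ interfaces, have optimal $L^2$ size $\varepsilon^{-2(m-1)/\alpha}$. TTC maps need not belong to this class, since their gradients can blow up and their jumps can accumulate. Even formally, measurable forcing allows only $\alpha=1$. This would give $\varepsilon^{-2d}$, against our $\varepsilon^{-2\max\{1,(d-1)/k\}}$. Networks for the characteristics of transport equations have sizes near $\varepsilon^{-(d+1)/k}$ for jointly $C^k$ fields [4] and $\varepsilon^{-(d+1)}$ for Lipschitz fields [5]. Liu et al. [6] give lower bounds for reachable sets in terms of random samples instead of network size.

Several tools are borrowed. Persistence of a cone condition under sweeping appears in [7, Lem. A.2]. We refine near interfaces as in [8], and balance time against space resolution as in sparse grids [9]. Parallel table lookup by sorting comes from [10], [11], and digit extraction from [12]. The pseudodimension method follows [13], and the fixed-basis argument adapts [14].

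## II. Prediction Dynamics on the Full Capped Domain

### A. Prediction dynamics

Fix integers $d\ge2$, $k\ge1$ and a number $M\ge1$. Constants $c,C>0$ depend only on $d,k,M$, and on $p$ where it occurs. We write $|E|$ for volume. Initial data $z=(s,y)$ range over $Z=[0,1]\times[0,1]^d$. The prediction solves $\dot y=G(t,y)$, and the collision set is $Q=\{g\le0\}$.

**Assumption 1.** The class $\mathcal P_k$ consists of the pairs $(G,g)$ with the following properties.

- (H1) $G$ is measurable in $t$, and $G(t,\cdot)$ and $g$ have $W^{k,\infty}(\mathbb R^d)$ norms at most $M$.
- (H2) $Mg(y)\ge\min\{1,\operatorname{dist}(y,Q)\}$ for $y\notin Q$.
- (H3) Each $q\in Q$ has a unit vector $e$ such that $\bar B(q+\rho e,\rho/M)\subset Q$ for $0\le\rho\le1/M$.

Let $\Phi_{t,s}(y)$ be the state at time $t$ of the trajectory through $(s,y)$. The capped TTC is
$$V(s,y)=\min\bigl\{1,\ \inf\{t\in[s,1]:\Phi_{t,s}(y)\in Q\}\bigr\}-s .$$
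Define $V_\rho$ in the same way with $\{\operatorname{dist}(\cdot,Q)\le\rho\}$ in place of $Q$. Gronwall's inequality and the chain rule give
$$\|\Phi_{t,a}-\Phi_{t',a}\|_{W^{k,\infty}}\le C|t-t'|,\qquad a,t,t'\in[0,1].\tag{1}$$

**Remark 2 (Relation to [1]).** Suppose that (A1) and (A2) of [1] hold and that $\nabla g\neq0$ on $\{g=0\}$. Fix a compact box $\mathbf B$ in the state space. By [1, Lem. 10], predictions from $\mathbf B$ stay, up to contact, in a compact set $\mathbf C$. Extend $G$ from $\mathbf C$ by the McShane formula and truncate it.

By compactness, each point of $Q\cap(\mathbf B\cup\mathbf C)$ has a cone as in (H3), of a fixed small size. Let $Q'\subset Q$ be the closure of the union of these cones. They are congruent convex bodies, so $Q'$ satisfies (H3) with a larger constant. The margin $\min\{1,\operatorname{dist}(\cdot,Q')\}$ gives the same TTC on $\mathbf B$. After affine rescaling, the problem lies in $\mathcal P_1$ for some $M$.

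**The OVM instance.** The state $y=(\Xi,v,\zeta)$ consists of the gap, the follower speed and the leader speed. With $\mathcal V(x)=\tanh(x-2)+\tanh2$,
$$\dot\Xi=\zeta-v,\qquad \dot v=2\bigl(\mathcal V(\Xi)-v\bigr),\qquad \dot\zeta=\mathsf a(t).\tag{2}$$
The forecast $\mathsf a$ is any measurable function with $|\mathsf a|\le1.2$. Initial states lie in $[0,1]\times[0,2\tanh2]\times[0.25,1.75]$, as in [1]. Take $g=\tanh\Xi$, cut off the field outside a large ball, and rescale the box. This gives a problem in $\mathcal P_3$, with $M$ independent of $\mathsf a$.

### B. Accuracy and cost

A function $W$ is a *$(\lambda,\eta)$-approximation* if $|\{z\in Z:|W-V|>\lambda\}|\le\eta$. It is *safe* if $0\le W\le V$ at every point of $Z$.

Networks are feedforward ReLU networks with skip connections, and their size counts weights and biases. A network has *cost* $\tilde O(X)$ if its size is at most $CX\log^C(2X)$, while its depth and the number of bits per weight are at most $C\log^C(2X)$. For $\lambda,\eta\in(0,1]$ put
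$$N(\lambda,\eta)=\max\bigl\{\delta^{-1},\ \min\{\delta^{-d/k},\ \lambda^{-1}\delta^{-(d-1)/k}\}\bigr\},\qquad\delta=\lambda\eta.\tag{3}$$

### C. Swept sets

For $0\le a\le b\le1$, consider the closed set
$$R_{a,b}=\{x:\Phi_{t,a}(x)\in Q\text{ for some }t\in[a,b]\}.$$

**Proposition 3 (Thin interfaces).** *For $0<r\le1$, the part of $\partial R_{a,b}$ in any unit ball is covered by $Cr^{1-d}$ balls of radius $r$. Moreover, for $\rho,\lambda\in(0,1]$,*
$$|\{z\in Z:V-V_\rho>\lambda\}|\le C\rho/\lambda.\tag{4}$$

*Proof. Step 1: short intervals.* Let $b-a\le c$ and $x\in R_{a,b}$. Choose $t\in[a,b]$ with $q=\Phi_{t,a}(x)\in Q$, and take $e$ from (H3). If $\rho\le1/M$ and $|w-\rho e|\le\rho/(2M)$, then (1) gives
$$|\Phi_{t,a}(x+w)-q-w|\le C(b-a)\rho\le\rho/(2M).$$
Hence $x+w\in R_{a,b}$. Round $e$ to a point $e(x)$ of a fixed finite $1/(4M)$-net of the sphere. The open ball $B(x+\rho e(x),\rho/(4M))$ then lies in the interior of $R_{a,b}$.

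Let $x,x'$ be boundary points with the same rounded direction $e$ and with $|x-x'|\le1/M$. Order them so that $\rho=(x'-x)\cdot e\ge0$. Then $|x'-x-\rho e|\ge\rho/(4M)$. Within a unit ball, the boundary therefore lies on at most $C$ graphs with Lipschitz constant $4M$. This gives the covering bound.

*Step 2: long intervals.* Split $[a,b]$ into at most $C$ short intervals $[a_i,a_{i+1}]$. Then $\partial R_{a,b}$ is contained in the union of the bi-Lipschitz images $\Phi_{a,a_i}(\partial R_{a_i,a_{i+1}})$.

*Step 3: the volume bound.* If $V-V_\rho>\lambda$ at $(s,y)$, some $t\in\lambda\mathbb Z$ satisfies $s+V_\rho\le t<s+V$. Then $y\notin R_{s,t}$, while $\operatorname{dist}(y,R_{s,t})\le C\rho$ by (1). For fixed $s$ and $t$, these points have volume at most $C\rho$. There are at most $2/\lambda$ values of $t$. ∎

## III. Explicit ReLU Realization

The construction uses two facts. The flow is needed accurately only near the interfaces of Proposition 3. Its spatial details at scale $r$ change at rate $O(r^k)$, so fine scales need few time samples.

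We first describe the computation as an *$(n,\beta)$-program*, where $n\le2^\beta$. Its input consists of the first $\beta$ binary digits of each coordinate of $z$. It has at most $n$ processors and one fixed table of at most $n$ key–value pairs. Keys, values and processor memories have $O(\beta)$ bits. In each of $\beta^{O(1)}$ rounds, a processor performs an arithmetic operation, makes a comparison, or looks up a key, which may be absent. Each processor returns a number in $[0,1]$, and the output $W_0(z)$ is the least of them. We set $W_0=0$ if a coordinate of $z$ equals $1$.

**Lemma 4 (Programs are networks).** *For every $(n,\beta)$-program there is a network $W$ of size $n\beta^{O(1)}$ and depth $\beta^{O(1)}$, with $O(\beta)$-bit weights, such that $0\le W\le W_0$ on $Z$ and $|\{W\ne W_0\}|\le C2^{-\beta}$.*

The proof is in the Appendix.

Fix a large cube $K=[-K_0,K_0)^d$ with $K_0$ an integer. Let $\Sigma\subset\mathbb R^d$, and let $\ell\le1$ be a power of two. A half-open dyadic cube $B\subset K$ of side $r\in[\ell,1]$ is *active* if $r=1$ or $\operatorname{dist}(B,\Sigma)\le r$. An active cube of side less than $1$ has an active parent. Let $n_r$ count the active cubes of side $r$, and let $r(x)$ be the side of the smallest one containing $x$.

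Call $x$ *near* if $r(x)=\ell$, and *far* otherwise. For a far point, let $B^*(x)$ be the dyadic cube of side $r(x)/2$ containing it. This cube is inactive, so
$$\operatorname{dist}(B^*(x),\Sigma)>r(x)/2.\tag{5}$$
The $1$-Lipschitz function $\varrho(x)=\min\{1,\ell+\operatorname{dist}(x,\Sigma)\}$ therefore satisfies
$$r(x)/2\le\varrho(x)\le Cr(x),\qquad x\in K.\tag{6}$$

In Lemma 5 and Proposition 6, $\delta\le c$ is a power of two and $\beta=(d+1)\log_2(1/\delta)$.

**Lemma 5 (Tabulated flow).** *Let $\delta\le\tau\le1$, and let $\ell$ be the least power of two with $\tau\ell^k\ge\delta$. Let $J\subset[0,1]$ be an interval containing $a$, and put $D(t,x)=\Phi_{t,a}(x)-x$. There is a table with at most*
$$C\beta\,\delta^{-1}(\tau+|J|)\sum_rn_rr^k\tag{7}$$
*entries from which one processor computes, in $\beta^{O(1)}$ rounds, a value $\hat D$ with*
$$|\hat D(t,x)-D(t,x)|\le C(\tau+|t-a|)\,r(x)^k,\qquad t\in J,\ x\in K.\tag{8}$$
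*The constant in (8) does not depend on $K$.*

*Proof.* For an active cube $B$ with side $r$ and corner $x_B$, let $P_B(t,\cdot)$ be the Taylor polynomial of $D(t,\cdot)$ at $x_B$, of degree $k-1$. Let $B'$ be the parent of $B$, with the convention $P_{B'}=0$ when $r=1$.

The coefficients of $P_B-P_{B'}$ in the variable $(x-x_B)/r$ are $Cr^k$-Lipschitz in $t$. For $r=1$ this follows directly from (1). For $r<1$, it follows because both Taylor polynomials of $D(t,\cdot)-D(t',\cdot)$ approximate that function on $B$ within $Cr^k|t-t'|$.

Store these coefficients, to $\beta$ digits, on a grid in $J$ with mesh comparable to $\delta/(\beta r^k)$. Since $\tau r^k\ge\delta$, the number of entries obeys (7).

To evaluate, sum the stored differences over the active cubes containing $x$, each at its nearest sample time. There are at most $\beta$ terms, each with error $C\delta/\beta$. The exact differences telescope to the Taylor polynomial of the smallest cube. By (1), this polynomial is within $C|t-a|r(x)^k$ of $D(t,x)$. Finally, $\delta\le\tau r(x)^k$. ∎

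**Proposition 6 (Enclosure).** *Let $(G,g)\in\mathcal P_k$, and let $\lambda\in[\delta,1]$ be a power of two. There is a safe network $W$ of cost $\tilde O(N(\lambda,\delta/\lambda))$ such that $W\ge V_{C\delta}-2\lambda$ outside a set of volume $\delta$.*

*Proof.* Write $N=N(\lambda,\delta/\lambda)$. A small power of two $\tau_0$ will be fixed in Step 2. By (1) and (8), $|\hat D|\le C$ independently of $K$. We can therefore choose $K$ to contain every point computed below.

*Step 1: time blocks.* For $\tau\in\{\delta,2\delta,4\delta,\dots,\tau_0\}$ and $a\in\tau\mathbb Z\cap(0,1]$, define a block $[a,b]$ of scale $\tau$. Here $b=\min\{1,a+\tau\}$ if $\tau<\tau_0$, and $b=1$ if $\tau=\tau_0$.

Given $s<1$, let $a_\tau$ be the least multiple of $\tau$ exceeding $s$. It is determined by the input digits, and $a_{2\tau}\in\{a_\tau,a_\tau+\tau\}$. For each $\tau$, *select* the block of scale $\tau$ starting at $a_\tau$. The selected blocks and $[s,a_\delta]$ cover $[s,1]$.

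The *checkpoints* of a block are $b$ and the points of $[a,b]\cap\lambda\mathbb Z$. Let $\Sigma$ be the union of $\partial R_{a,t}$ over its checkpoints $t$. Apply Lemma 5 with $J=[a-\tau,b]$. For each cube $B^*$, also store the first checkpoint $t$ with $B^*\subset R_{a,t}$, if one exists.

Proposition 3 gives $n_r\le C\min\{r^{-d},\lambda^{-1}r^{1-d}\}$. Since $\delta^{1/k}\le r\le1$,
$$\delta^{-1}n_rr^k\le C\delta^{-1}\min\{r^{k-d},\ \lambda^{-1}r^{k-d+1}\}\le CN .$$
Indeed, for $k\le d-1$ both entries of the minimum are largest at $r=\delta^{1/k}$, and for $k\ge d$ the first is at most $1$. The quantities $\tau+|J|$ sum to at most $C$ over the blocks of each scale. All the tables together have at most $C\beta^3N$ entries.

*Step 2: entering a block.* Let $(\hat s,\hat y)$ be the truncated input, and consider a selected block. Both $s$ and $\hat s$ lie in $[a-\tau,a]$. The state $x=\Phi_{a,s}(y)$ solves $x=y-D(s,x)$. Iterate
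$$x_0=\hat y,\qquad x_{j+1}=\hat y-\hat D(\hat s,x_j).$$
Put $e_j=|x_j-x|$. By (1), (6) and (8), and because $\varrho^k$ is $k$-Lipschitz,
$$e_{j+1}\le C\tau e_j+C\tau\varrho(x_j)^k\le C_1\tau\bigl(e_j+\varrho(x)^k\bigr).$$
Truncation errors are absorbed here because $2^{-\beta}\le\delta\le\tau\varrho^k$.

Suppose $6kC_1\tau_0\le1$, and let $\hat x=x_\beta$. Then
$$e_\beta\le3C_1\tau\varrho(x)^k\le3C_1\tau\varrho(\hat x)^k+e_\beta/2 ,$$
and so
$$|\hat x-x|\le C_2\tau\,r(\hat x)^k.\tag{9}$$
The constants $C_1,C_2$ do not depend on $\tau_0$. Fix $\tau_0$ so that also $C_2\tau_0\le1/2$.

If $\hat x$ is far, then $x$ lies in the closed $r(\hat x)/2$-neighborhood of $B^*(\hat x)$. This neighborhood is connected and misses $\Sigma$ by (5). Hence the stored checkpoint is exactly the first one with $x\in R_{a,t}$.

If $\hat x$ is near, then $\tau r(\hat x)^k<2^k\delta$. Also $|t-a|\le\tau/\tau_0$ on the block. Thus (1), (8) and (9) give
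$$|\hat x+\hat D(t,\hat x)-\Phi_{t',s}(y)|\le C_3\delta,\qquad t,t'\in[a,b],\ |t-t'|\le\delta.\tag{10}$$
Enlarge $C_3$ so that $|\hat y-\Phi_{t',s}(y)|\le C_3\delta$ for $t'\in[s,a_\delta]$.

*Step 3: a proximity test.* We need a test that accepts every $w\in K$ within $C_3\delta$ of $Q$, and accepts only points within $C\delta$ of $Q$. Use a separate family of active cubes, with $\Sigma=\partial Q$ and with $\ell$ the least power of two satisfying $\ell^k\ge C_3\delta$.

Accept a far point exactly when $B^*(w)\subset Q$, which is a stored bit. By (5), a rejected far point is at distance more than $\ell\ge C_3\delta$ from $Q$. For a near point, a stored Taylor polynomial gives $g(w)$ within $C\delta$. Accept if the computed value is at most a sufficiently large constant times $\delta$. The two required properties follow from (H1) and (H2). Since $Q=R_{a,a}$, Proposition 3 bounds this table by $C\delta^{-(d-1)/k}\le CN$ entries.

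*Step 4: reported times.* The processors make the following reports.

- For a selected block with $\hat x$ far, they report the stored checkpoint, if there is one.
- For a selected block with $\hat x$ near, they report each $t\in[a,b]\cap\delta\mathbb Z$ for which $\hat x+\hat D(t,\hat x)$ is accepted.
- They report $a_\delta$ if $\hat y$ is accepted.

Use one processor for the last test and one for each selected block and grid time. Each of the latter repeats Step 2 for itself. This takes $O(1/\delta)\le CN$ processors. A processor with nothing to report reports $1$.

Every report is at least $s+V_{C\delta}$. If the first contact occurs at time $u\le1$, then Steps 1–3 give a report at most $u+\lambda$. The least report $\hat t$ therefore satisfies
$$s+V_{C\delta}\le\hat t\le s+V+\lambda .$$
Set $W_0=(\hat t-\lambda-a_\delta)_+$. Since $s<a_\delta\le s+\lambda$, we have $V_{C\delta}-2\lambda\le W_0\le V$. Lemma 4 completes the proof. ∎

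**Theorem 7 (Safe approximation through grazing).** *For every $(G,g)\in\mathcal P_k$ and all $\lambda,\eta\in(0,1]$, some network of cost $\tilde O(N(\lambda,\eta))$ is a safe $(\lambda,\eta)$-approximation of $V$.*

*Proof.* Apply Proposition 6 with a power of two $\lambda'\in(\lambda/6,\lambda/3]$, and with $\delta$ comparable to a small constant times $\lambda\eta$. By (4),
$$|\{V-W>\lambda\}|\le\delta+|\{V-V_{C\delta}>\lambda'\}|\le C\delta/\lambda\le\eta .\qquad∎$$

## IV. Lower Bounds

We use one result on networks. A ReLU architecture with $S$ real parameters and depth $L$ has pseudodimension at most $CSL\log(2S)$ [12].

**Lemma 8 (Independent decisions).** *Let $E_1,\dots,E_n\subset Z$ be disjoint sets of equal volume, with total volume at least $16\eta$. Suppose that functions $\vartheta$ and $V^\theta$, $\theta\in\{-1,1\}^n$, satisfy*
$$\theta_i(V^\theta-\vartheta)>\lambda\quad\text{on }E_i.\tag{11}$$
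*Let $W^\theta$ be a $(\lambda,\eta)$-approximation of $V^\theta$. Then at least $2^{2n/5-1}$ of the $W^\theta$ are distinct. If all are networks of size at most $S$ and depth at most $L$, then $SL\log(2S)\ge cn$.*

*Proof.* Draw $z_i$ uniformly from $E_i$. For each $\theta$, the expected number of indices with $|W^\theta-V^\theta|(z_i)>\lambda$ is at most $n/16$. By Markov's inequality and averaging, we can fix the points so that at least half of the $\theta$ have at most $n/8$ such indices.

For these $\theta$, the sign pattern of $(W^\theta-\vartheta)(z_i)$ is within Hamming distance $n/8$ of $\theta$, where zero counts as negative. A Hamming ball of this radius has at most $2^{3n/5}$ points. So at least $2^{2n/5-1}$ patterns occur.

There are at most $2^{CS\log(2S)}$ architectures of size at most $S$. Either $S\log(2S)\ge cn$, or one architecture produces $2^{n/5}$ patterns. In the second case its pseudodimension is at least $cn$ by Sauer's lemma, and [12] applies. ∎

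In the rest of this section, $M$ is at least a constant depending on $d$ and $k$.

**Theorem 9 (Matching lower bound).** *Let $0<\lambda,\eta\le c$. Suppose that every problem in $\mathcal P_k$ has a $(\lambda,\eta)$-approximation by a network of size at most $S$ and depth at most $L$. Then*
$$SL\log(2S)\ge cN(\lambda,\eta).$$
*Any encoding of such approximations, with a fixed decoder, needs at least $cN(\lambda,\eta)$ bits in the worst case. Both bounds remain true for the problems in $\mathcal P_k$ that are $C^\infty$ in $(t,y)$, which satisfy (A1)–(A3) of [1].*

*Proof.* Take $g=\tanh(y_1+3)$, so that $Q=\{y_1\le-3\}$. Only $y_1$ will move. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/8,7/8]$.

*Step 1: stop-and-go motion.* Let $q$ be the power of two with $1/(64\lambda)<q\le1/(32\lambda)$. For $j=1,\dots,q$ put
$$\xi_j=(j-\tfrac12)/q,\qquad t_j=(3+\xi_j)/4 .$$
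The intervals $[t_j-2\lambda,t_j+2\lambda]$ lie in $(3/4,1)$ and are separated by at least $1/(8q)$. Hence there is a smooth nondecreasing $Y$, with $Y'\le C$, that vanishes on $[0,1/2]$ and equals $3+\xi_j$ on the $j$th interval.

For $t\ge1/2$ let $\dot y_1=-Y'(t)$. If $y_1(1/2)<\xi_j$, contact occurs by time $t_j-2\lambda$. If $y_1(1/2)>\xi_j$, it does not occur before $t_j+2\lambda$.

Set $\Delta=2^{d+11}\lambda\eta$ and
$$H_j=\{y\in[0,1]^d:|y_1-\xi_j|<\Delta\},\qquad H=\bigcup_jH_j .$$
For small $\eta$ these slabs are disjoint, and $|H|=2q\Delta\ge2^{d+6}\eta$. Define $\vartheta(s,y)=t_j-s$ for $y\in H_j$.

We now give two families of motions on $[0,1/2]$. Both move points by at most $2\Delta$, so neither causes contact. In both, the data in a set $E_i\subset[0,1/4]\times H$ have net displacement $\theta_i\Delta$ at time $1/2$. This implies (11).

*Step 2: decisions stored in time.* Let $n=\lfloor1/\Delta\rfloor$ and
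$$\dot y_1=-A'(t),\qquad A(t)=\Delta\sum_{i=1}^n\theta_i\chi(4nt-i+1).$$
Then $|A'|\le C$, and the displacement from time $s$ is $A(s)$. Take
$$E_i=\{s:4ns-i+1\in[1/4,3/4]\}\times H .$$
The total volume is $|H|/8\ge16\eta$, and $n\ge c/(\lambda\eta)$.

*Step 3: decisions stored in space.* Let $r$ be the least power of two with $r^k\ge8\Delta$. Then $\Delta\le r/8$. We choose cubes $B_i=x_i+[0,r]^d$ with disjoint interiors.

If $r>1/q$, use all dyadic cubes of side $r$ in $[0,1]^d$. Otherwise use the products of $[\xi_j-r/2,\xi_j+r/2]$ with the dyadic cubes of side $r$ in $[0,1]^{d-1}$. The number of cubes is
$$n=\min\{r^{-d},\,qr^{1-d}\}.$$

Let $B_i^\circ$ be the concentric cube of half the side. The sets $B_i^\circ\cap H$ have equal volumes, with sum at least $2^{-d}|H|$. In the first case this holds because $r/2$ is a multiple of the period $1/q$ of $H$. In the second it holds because $\Delta\le r/8$.

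Fix a nonnegative $\psi\in C_c^\infty(1/4,1/2)$ with integral $1$, and let
$$\dot y_1=\Delta\,\psi(t)\sum_{i=1}^n\theta_i\prod_{l=1}^d\chi\Bigl(\frac{y_l-x_{i,l}}r\Bigr).$$
The $W^{k,\infty}$ norm of this field is at most $C\Delta r^{-k}\le C$. A point of $B_i^\circ$ stays where the $i$th product equals $1$, so it moves by exactly $\theta_i\Delta$. The sets $E_i=[0,1/4]\times(B_i^\circ\cap H)$ have total volume at least $16\eta$.

The two values of $n$ are comparable to the two entries of the maximum in (3). Apply Lemma 8 to the larger one. ∎

**Theorem 10 (Optimal $L^p$ exponents).** *Let $1\le p<\infty$, $0<\varepsilon\le c$ and*
$$\gamma=p\max\Bigl\{1,\ \frac{d-1}{k},\ \frac{d}{k+p-1}\Bigr\}.$$
*Every problem in $\mathcal P_k$ has a safe network of cost $\tilde O(\varepsilon^{-\gamma})$ with $\|V-W\|_{L^p(Z)}\le\varepsilon$. Conversely, attaining this error throughout $\mathcal P_k$, safely or not, requires $SL\log(2S)\ge c\varepsilon^{-\gamma}$ for networks and $c\varepsilon^{-\gamma}$ bits for encodings.*

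*Proof.* For $\lambda\in[\varepsilon,1]$ put $\eta_\lambda=(\varepsilon/\lambda)^p$, so that $\delta=\varepsilon^p\lambda^{1-p}\ge\varepsilon^p$ in (3). At $\lambda_*=\varepsilon^{p/(k+p-1)}$, both entries of the minimum equal $\lambda_*^{-d}$. The first entry is nondecreasing in $\lambda$. The second is a constant times a power of $\lambda$, so its maximum on $[\lambda_*,1]$ occurs at an endpoint. Hence
$$\max_{\varepsilon\le\lambda\le1}N(\lambda,\eta_\lambda)=\max\{\varepsilon^{-p},\ \varepsilon^{-p(d-1)/k},\ \lambda_*^{-d}\}=\varepsilon^{-\gamma}.$$

For each power of two $\lambda\in[\varepsilon,1]$, take the network of Theorem 7 for $(\lambda,\eta_\lambda)$. Their pointwise maximum $W$ is a safe network, and
$$\|V-W\|_p^p\le(2\varepsilon)^p+\sum_\lambda(2\lambda)^p\eta_\lambda\le C\varepsilon^p\log(1/\varepsilon).$$
Reducing $\varepsilon$ by a logarithmic factor gives the upper bound.

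Conversely, by Chebyshev's inequality, a function with $L^p$ error at most $\varepsilon$ is a $(\lambda,\eta_\lambda)$-approximation for every $\lambda$. Apply Theorem 9 with $\lambda$ a small constant, and again with $\lambda$ a large constant times $\lambda_*$. ∎

The network of [1, Thm. 8] realizes multilinear interpolation of nodal TTC values. The next result shows that this interpolant converges on the full box, and that no other fixed basis improves its $L^2$ exponent.

**Proposition 11 (Fixed bases).**

*(i) For $(G,g)\in\mathcal P_k$, the multilinear interpolant of $V$ on a uniform grid of mesh $h$ has $L^2(Z)$ error at most $C\sqrt h$.*

*(ii) Let $\varepsilon\le c$. If a linear space $X$ approximates the TTC of every problem in $\mathcal P_k$ within $\varepsilon$ in $L^2(Z)$, then $\dim X\ge c\varepsilon^{-2(d+1)}$.*

*Proof.* (i) Write $u=s+V$. Suppose that $|u(z)-u(z')|>\lambda\ge h$ for a vertex $z'=(s',y')$ of the cell containing $z=(s,y)$.

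If $\operatorname{dist}(y,\partial Q)>Ch$, then $y\notin Q$, since otherwise $V(z)=V(z')=0$. The trajectory through $z'$ then avoids $Q$ between times $s$ and $s'$. So $y''=\Phi_{s,s'}(y')$ satisfies $u(s,y'')=u(z')$ and $|y''-y|\le Ch$. For some $t\in\lambda\mathbb Z$, exactly one of $y,y''$ lies in $R_{s,t}$.

In every case, $y$ is within $Ch$ of $\partial Q$ or of some $\partial R_{s,t}$ with $t\in\lambda\mathbb Z$. By Proposition 3, these $z$ have volume at most $Ch/\lambda$. The squared $L^2$ error is at most $Ch^2+C\int_h^1\lambda\,(h/\lambda)\,d\lambda\le Ch$.

(ii) Keep $g$ and $\psi$ from Theorem 9. Fix a smooth $A$ with $0\le A\le2$, equal to $4t$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. For parameters $\omega,\mu_0,\mu_2,\dots,\mu_d\in[0,1]$, let only $y_1$ move, according to
$$\dot y_1=-\mu_0A'(t)+\psi(t)\Bigl(\omega+\sum_{l\ge2}\mu_ly_l\Bigr)-Y'(t).$$
Each linear term $y_l$ is cut off smoothly outside $[0,1]$, and $Y=0$ on $[0,1/2]$. For initial data in $Z'=[0,1/4]\times[0,1]^d$, no contact occurs before time $1/2$. At that time the first coordinate is
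$$x=\omega+4\mu_0s+y_1+\sum_{l\ge2}\mu_ly_l\in[0,d+2].$$

Choose one smooth nondecreasing $Y$ with $Y(1)>d+6$ as follows. While $Y\ge2$, its derivative is periodic, has integral $1$ per period, and vanishes on exactly one interval of positive length per period. Then $s+V=c_0x+P(x)$, where $c_0$ is the period. The function $P$ is $1$-periodic and is absolutely continuous apart from one nonzero jump per period. By the Riemann–Lebesgue lemma, $|\hat P(n)|\ge c/n$ for large $n$.

Let $T=\lfloor c/\varepsilon\rfloor$. Take an integer vector $\mathbf n=(n_0,\dots,n_d)$ with $n_1\in[T,2T)$ and all other entries in $[0,T)$, and set $\mu_l=n_l/n_1$. On $Z'$,
$$\int_0^1V\,e^{-2\pi in_1\omega}\,d\omega=\text{const}+\hat P(n_1)\,e^{2\pi i\,\mathbf n\cdot(4s,y)}.$$
These $T^{d+1}$ exponentials are orthonormal for normalized volume on $Z'$. Each lies within $CT\varepsilon\le1/2$ of the complex span of $X|_{Z'}$ and the constants. Summing the squared norms of their projections gives $\dim X+1\ge\frac34T^{d+1}$. ∎

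**Remark 12 (Scope of the bounds).** The lower bounds are worst-case statements, and the hard problem may depend on the tolerances. They do not exclude smaller networks that have both polynomial depth and very long weights. The upper bounds concern storage and evaluation. We do not bound the offline work of building the tables, and the constants and logarithmic factors have not been optimized. Safety means $W\le V$ for the prescribed prediction model and makes no claim about the closed loop.

## V. The Optimal Velocity Model

For the OVM, Theorem 7 gives cost $\tilde O(1/(\lambda\eta))$. Bounded acceleration makes slow contacts rare, and this lowers the cost. In this section $Z$ uses the box stated after (2).

**Theorem 13 (Optimal cost for the OVM).** *Let $0<\lambda,\eta\le c$ and*
$$N_{\rm OVM}=\frac1\eta+\frac1{\lambda\sqrt\eta}.$$
*For every measurable forecast with $|\mathsf a|\le1.2$, the TTC of (2) has a safe $(\lambda,\eta)$-approximation of cost $\tilde O(N_{\rm OVM})$. Conversely, $(\lambda,\eta)$-approximation for all such forecasts requires $SL\log(2S)\ge cN_{\rm OVM}$ for networks and $cN_{\rm OVM}$ bits for encodings. In the sense of Theorem 10, the optimal $L^p$ exponent is $p$.*

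*Proof. Step 1: slow contacts.* We claim that
$$|\{V-V_\rho>\lambda\}|\le C(\rho+\rho^2/\lambda^2).\tag{12}$$
Continue (2) through contact and up to time $2$, with $\mathsf a=0$ after time $1$. Trajectories from $Z$ are uniformly bounded, and $|\ddot\Xi|\le C_0$ along them. Put $\nu=\max\{2\rho/\lambda,\,2\sqrt{C_0\rho}\}$. We may assume $\nu\le1$, since otherwise (12) is trivial.

Initial data with $\Xi\le\rho$ have volume $O(\rho)$. For any other point of the set in (12), the gap first reaches $\rho$ at a time $t_1<1$, with $\dot\Xi(t_1)\le0$. If $\dot\Xi(t_1)\le-\nu$, then $\dot\Xi\le-\nu/2$ for a further time $\nu/(2C_0)\ge2\rho/\nu$. Contact would follow within $2\rho/\nu\le\lambda$, a contradiction.

Thus $|\dot\Xi(t_1)|\le\nu$. During $[t_1,t_1+\nu]$, the state lies in
$$F=\{|\Xi|\le C\nu^2,\ |\zeta-v|\le C\nu,\ |\zeta|\le C\}.$$
Let $E_s$ be the set of such initial states at time $s$. Fubini's theorem gives
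$$\nu|E_s|\le\int_s^2|\Phi_{s,t}(F)|\,dt\le C\nu^3,$$
which proves (12).

Apply Proposition 6 with $k=d=3$, a power of two $\lambda'\in(\lambda/6,\lambda/3]$, and $\delta$ comparable to a small constant times $\min\{\eta,\lambda\sqrt\eta\}$. The cost is $\tilde O(1/\delta)$, and (12) bounds the false-alarm volume by $\eta$.

*Step 2: a grazing family.* Let $f(\kappa,y)$ be the gap after time $\kappa$ when $\mathsf a=0$. This function is smooth, and $\partial_\zeta f=\kappa+O(\kappa^2)$. At the state $(0,1,1)$ we have $\Xi=\dot\Xi=0$ and $\ddot\Xi=2$. Flow this state backward for a small fixed time $\kappa_0\le1/6$, reaching an interior point $y_0$ of the box.

On a small neighborhood $O$ of $y_0$,
$$1\le\partial_\kappa^2f\le3\ \text{ and }\ \partial_\zeta f\ge\kappa/2\quad\text{for }\kappa\in[0,3\kappa_0],$$
and $f\ge c$ for $\kappa\in[0,\kappa_0/2]$. Moreover, the minimum $\mu(y)$ of $f(\cdot,y)$ on $[0,3\kappa_0]$ is attained in $(\kappa_0/2,2\kappa_0)$. The function $\mu$ is smooth, with $\mu(y_0)=0$ and $\partial_\zeta\mu>0$. Hence
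$$O_w=\{y\in O:-w\le\mu(y)\le0\}\quad\text{satisfies}\quad|O_w|\ge c\min\{1,w\}.\tag{13}$$

*Step 3: forecasts.* Let $\Delta=C_*\min\{\eta,\lambda\sqrt\eta\}$, with $C_*$ a large constant, and let $n=\lfloor c/\Delta\rfloor$. Fix $\chi_0\in C_c^\infty(0,1)$ with mean zero and $\chi_0=1$ on $[1/4,1/2]$. Use the forecast $\mathsf a=A'$, where
$$A(t)=-\Delta\sum_{i=1}^n\theta_i\chi_0(2nt-i+1).$$
For small $c$, we have $|\mathsf a|\le1.2$. The integral of $A$ over any interval is $O(\Delta^2)$. The speed constraint of [1] also holds, with initial leader speed $1$.

Let $I_i=\{s:2ns-i+1\in[1/4,1/2]\}$. From a time $s\in I_i$, the leader speed is $\zeta+\theta_i\Delta+A(t)$. So $(\Xi-\int_s^tA,\ v)$ solves the unforced equations with leader speed $\zeta+\theta_i\Delta$, up to a defect $O(\Delta^2)$. Gronwall's inequality and Taylor's formula give
$$\Xi(s+\kappa)=f(\kappa,y)+\theta_i\Delta\,\partial_\zeta f(\kappa,y)+O(\Delta^2).$$
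Put $\sigma=\kappa_0\Delta/8$. For $y\in O$ and small $\Delta$, there is no contact when $\kappa\le\kappa_0/2$, and
$$\theta_i\bigl(\Xi(s+\kappa)-f(\kappa,y)\bigr)\ge\sigma,\qquad\kappa\in[\kappa_0/2,3\kappa_0].\tag{14}$$

*Step 4: separated contact times.* Let $w=\max\{\sigma/2,\ \sigma^2/(16\lambda^2)\}$ and $y\in O_w$. Let $\kappa_1$ be the first time that $f=\sigma$. Let $\kappa_2$ be the first time in $[0,3\kappa_0]$ that $f=-\sigma$, or $3\kappa_0$ if there is none. By (14), $V^\theta\le\kappa_1$ when $\theta_i=-1$, and $V^\theta\ge\kappa_2$ when $\theta_i=1$.

If $\mu>-\sigma$, then $\kappa_2-\kappa_1\ge\kappa_0>2\lambda$. Otherwise $\sigma\le|\mu|\le w$, so $w=\sigma^2/(16\lambda^2)$. On $[\kappa_1,\kappa_2]$ we then have
$$|\partial_\kappa f|^2\le6(f-\mu)\le12w<\sigma^2/\lambda^2 .$$
Since $f$ falls by $2\sigma$, again $\kappa_2-\kappa_1>2\lambda$.

Thus (11) holds with $E_i=I_i\times O_w$ and $\vartheta=(\kappa_1+\kappa_2)/2$. We have $w\ge cC_*\eta$. By (13), the total volume is at least $16\eta$ once $C_*$ is large and $\eta$ is small. Lemma 8 applies with $n\ge cN_{\rm OVM}$.

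The $L^p$ upper bound is Theorem 10 with $k=d=3$. The lower bound follows from Chebyshev's inequality with $\lambda$ a small constant. ∎

## VI. Conclusion

For a nondegenerate collision margin, dynamic TTC can be underestimated on a whole box by a ReLU network whose false alarms have a prescribed small volume. Formula (3) gives the worst-case size, up to logarithms, among networks of polylogarithmic depth. In $L^2$, the interpolation underlying [1] is optimal among fixed bases, while networks adapted to the collision interfaces are polynomially smaller. For the OVM, root-mean-square error $\varepsilon$ has optimal size $\varepsilon^{-2}$ in the same sense, grazing included. The exact logarithmic factors remain open, as does the two-parameter law for second-order models whose acceleration laws are only Lipschitz.

## Appendix: From Programs to Networks

*Proof of Lemma 4. Step 1: a Boolean circuit.* Arithmetic and comparisons cost $\beta^{O(1)}$ gates per processor and round. The lookups of a round are served together, as in [11].

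List the table entries and the requests, tagging each request with its processor. Sort the list by key, placing an entry before the requests for its key. Batcher's sorting network [10] does this with $O(n\log^2(2n))$ comparators and depth $O(\log^2(2n))$.

For $j=0,\dots,\lceil\log_2(2n)\rceil$, each unanswered request examines the item $2^j$ places earlier. It copies that item's value if the keys agree and the value is available. After the last stage, every request whose key is present has been answered. A second sort returns the answers to their processors. The whole program, including the final minimum, is therefore a Boolean circuit of size $n\beta^{O(1)}$ and depth $\beta^{O(1)}$.

On bits, NOT is $1-x$ and AND is $(x+x'-1)_+$. So the circuit is a ReLU network, and a linear combination of its output bits gives $W_0$.

*Step 2: reading the input.* For each coordinate $x$ of $z$, iterate $\beta$ times
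$$b=\min\{1,4^\beta(x-\tfrac12)_+\},\qquad x\leftarrow2x-b .$$
Let $\rho(z)$ be the least distance from a coordinate of $z$ to $2^{-\beta}\mathbb Z$. If $\rho(z)>4^{-\beta}$, the values $b$ are exactly the binary digits. Composing with Step 1 gives a network $W_1$ that equals $W_0$ at those points.

*Step 3: safety at the remaining points.* On $[0,1]$, the function $\operatorname{dist}(x,2^{-\beta}\mathbb Z)$ is $2^{-\beta-1}$ times the $(\beta+1)$-fold iterate of $1-|2x-1|$. Hence $\rho$ is a network of size $O(\beta)$. Define
$$W=\min\bigl\{(W_1)_+,\ (4^\beta\rho-1)_+\bigr\}.$$
This network vanishes wherever the digits may be wrong, so $0\le W\le W_0$ on all of $Z$. It equals $W_0$ where $\rho\ge2\cdot4^{-\beta}$, and the remaining set has volume at most $C2^{-\beta}$. ∎

## References

[1] H. Nick Zinat Matin, "A derivative-free Bellman equation for dynamic time-to-collision: Two-sided certificates and explicit ReLU approximation," arXiv:2611.16663, 2026.

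[2] H. Nick Zinat Matin, Y. Yeo, and M. L. Delle Monache, "Regularity of the time-to-collision map and convergence of learned Hamilton–Jacobi solutions," preprint, 2026.

[3] P. Petersen and F. Voigtlaender, "Optimal approximation of piecewise smooth functions using deep ReLU neural networks," *Neural Networks*, vol. 108, 2018.

[4] F. Laakmann and P. Petersen, "Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs," *Advances in Computational Mathematics*, vol. 47, 2021.

[5] W. Dahmen, "Compositional sparsity, approximation classes, and parametric transport equations," arXiv:2207.06128.

[6] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

[7] M. Duprez, M. Morancey, and F. Rossi, "Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field," arXiv:1810.06001.

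[8] V. Chandrasekaran, M. B. Wakin, D. Baron, and R. G. Baraniuk, "Representation and compression of multidimensional piecewise functions using surflets," *IEEE Transactions on Information Theory*, vol. 55, 2009.

[9] H.-J. Bungartz and M. Griebel, "Sparse grids," *Acta Numerica*, vol. 13, 2004.

[10] K. E. Batcher, "Sorting networks and their applications," in *AFIPS Spring Joint Computer Conference*, 1968.

[11] D. Nassimi and S. Sahni, "Data broadcasting in SIMD computers," *IEEE Transactions on Computers*, vol. C-30, 1981.

[12] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *Journal of Machine Learning Research*, vol. 20, 2019.

[13] V. Maiorov and J. Ratsaby, "On the degree of approximation by manifolds of finite pseudo-dimension," *Constructive Approximation*, vol. 15, 1999.

[14] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, 1993.
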